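# Calibrated Triple/Debiased Estimation for Statistical Inference of Conditional Average Treatment Effects under Minimal Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study confidence intervals for a coefficient of a high-dimensional linear approximation to the *Conditional Average Treatment Effect* (CATE). The triple/debiased Lasso (TDL) of Kato (2024) requires a linear and sparse CATE, a sparse precision matrix, and two consistent nuisance estimators with a product rate. We show that one sparse object from each of two pairs is enough. The first pair is the coefficient vector and the relevant row of the precision matrix. The second is the outcome regressions and the propensity score. The other member of each pair may be dense or impossible to estimate, and the estimator need not know which members are sparse. The CATE need not be linear, and covariates and outcomes need only nine moments. The sparsity threshold is $\sqrt n/\log p$, and we show that it cannot be raised for either pair. These results follow from a Berry–Esseen bound that also covers approximate sparsity and black-box nuisance estimators. The main tool is a thresholding algorithm whose *population* moment equations hold to order $\sqrt{\log p/n}$ even when their solution is dense.

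## 1 Introduction

CATEs describe how the effect of a binary treatment varies with covariates. When the number $p$ of covariates exceeds the sample size $n$, a standard approach regresses a doubly robust pseudo-outcome on the covariates with the Lasso and then removes the regularization bias.

The TDL of Kato (2024) combines double machine learning (DML; Chernozhukov et al., 2018), weighted least squares, and the debiased Lasso (Zhang and Zhang, 2014; van de Geer et al., 2014). Its main result, Theorem 4.11, states asymptotic normality of each coefficient when all of the following hold:

1. The CATE equals $x^\top\beta$, with $\|\beta\|_0=o(\sqrt n/\log p)$.
2. The rows of the weighted precision matrix $\Theta$ are sparse.
3. The outcome and propensity estimators are consistent, and their errors have product $o(n^{-1/2})$.
4. Outcomes are bounded and the design is sub-Gaussian.

That work is motivated by dense outcome regressions with a sparse difference. Its Section 4.3 acknowledges that condition 3 is hard to verify in high dimensions.

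We construct the *Calibrated TDL* (CTDL) estimator. Let $s_\beta,s_\Theta,s_\mu,s_\pi$ be the sparsities of $\beta$, of the $j$-th row of $\Theta$, of the outcome regressions, and of the log-odds of treatment. For $p\ge n$, the CTDL gives a valid interval of length $O_P(n^{-1/2})$ for $\beta_j$ whenever

$$\min\{s_\beta,s_\Theta\}+\min\{s_\mu,s_\pi\}=o(\sqrt n/\log p).\tag{1}$$

The larger member of each minimum is unrestricted, and $\beta$ may be only a projection of the CATE. With black-box nuisance estimators, a product rate can replace the second minimum. When all components are consistently estimated, the CTDL attains the variance of the weighted TDL.

The difficulty is that $\beta$ and the row of $\Theta$ are both projections. Existing ways of using only one sparse object choose balancing weights on the sample to which the weights are applied. Their analysis uses residuals with conditional mean zero, and projection residuals lack this property. Sample splitting removes the dependence, but the Karush–Kuhn–Tucker (KKT) bound of the Lasso concerns only the training sample. We give an algorithm that satisfies this bound in the population, with no sparsity assumption, and apply it to all four objects.

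**Organization.** Section 2 sets up the problem, and Section 3 defines the estimator. Section 4 gives the upper and lower bounds. Section 5 discusses related work. Longer proofs are in the appendices.

## 2 Problem Setting

### 2.1 Potential Outcomes

A unit has covariates $X\in\mathbb R^p$, possibly including an intercept, and potential outcomes $Y(1),Y(0)$.

**Assumption 2.1 (Moments).** There is a constant $L\ge1$ such that, for $d\in\{1,0\}$ and every unit vector $v$,

$$\|Y(d)\|_{L^9}\le L,\quad \mathrm{Var}(Y(d)\mid X)\ge 1/L,\quad \|v^\top X\|_{L^9}\le L,\quad \mathbb E(v^\top X)^2\ge1/L.$$

### 2.2 Observations

We observe i.i.d. copies of $O=(Y,D,X)$, where $D\in\{1,0\}$ and $Y=Y(D)$. They are divided into an evaluation sample of size $n$ and five training samples $\mathcal T_1,\dots,\mathcal T_5$, each of size $m\le n$. The main case is $m\asymp n$.

### 2.3 CATE

Write $\mu_d(x)=\mathbb E[Y(d)\mid X=x]$ and $\pi_d(x)=\mathbb P(D=d\mid X=x)$. The CATE is $f_0=\mu_1-\mu_0$.

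**Assumption 2.2 (Unconfoundedness and overlap).** The pair $(Y(1),Y(0))$ is independent of $D$ given $X$. Also, $\varphi\le\pi_1(X)\le1-\varphi$ almost surely, for a constant $\varphi\in(0,1/2)$.

We start from pilot functions $\hat\mu_d$ and $\hat\pi_1=1-\hat\pi_0$, and a weight function $\omega$. They are fixed or fitted on separate data, and we condition on them.

**Assumption 2.3 (Pilots).** We have $\|\hat\mu_d(X)\|_{L^9}\le L$, $\varphi/2\le\hat\pi_1\le1-\varphi/2$, and $1/L\le\omega\le L$.

No accuracy is assumed here. The choice $\hat\mu_d=0$, $\hat\pi_1=1/2$, $\omega=1$ is allowed.

**Notation.** We write $\mathbf e_j$ for the $j$-th unit vector and $\Phi$ for the standard normal distribution function. Soft thresholding is $\mathcal S(z,\tau)=\mathrm{sign}(z)(|z|-\tau)_+$, applied coordinatewise. Unless stated otherwise, constants $C$ depend only on $(L,\varphi)$. Put

$$B=\lceil40\log(pm)\rceil,\qquad\lambda=\sqrt{B/m}.$$

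The *median of means* (MoM) of a sample splits it into $B$ equal blocks, discards any remainder, and takes the coordinatewise median of the block means.

## 3 Calibrated TDL for the CATE Estimation

### 3.1 High-Dimensional Linear Approximation and Sparsity

Define

$$\Sigma=\mathbb E[\omega XX^\top],\qquad\beta=\Sigma^{-1}\mathbb E[\omega Xf_0(X)],\qquad\Theta_j=\Sigma^{-1}\mathbf e_j.$$

Our target is $\beta_j$. If $f_0$ is linear, $\beta$ is its coefficient vector for every $\omega$.

Following Zhang and Zhang (2014), we measure sparsity by the capped $\ell_1$ norm

$$s(t)=\sum_{l=1}^p\min\{1,|t_l|/\lambda\}\le\min\{\|t\|_0,\|t\|_1/\lambda\}.$$

For a function $q$ of $X$, let

$$\|q\|_*^2=\sup_{\|v\|_2\le1}\mathbb E[(1+|v^\top X|)q(X)^2],\qquad\delta_s(q)=\inf_{t:\,s(t)\le s}\|q-X^\top t\|_*.$$

Note that $\|q\|_{L^2}\le\|q\|_*\le C\|q\|_{L^4}$. For two functions, define

$$\mathcal R(q_1,q_2)=\inf_{s\ge0}\big\{s\lambda^2+\delta_s(q_1)\,\delta_s(q_2)\big\}.\tag{2}$$

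This is at most $\|q_1\|_*\|q_2\|_*$. It is also at most $s(t)\lambda^2$ if *either* function equals $X^\top t$.

The errors of the pilots are

$$\Delta_d=\mu_d-\hat\mu_d,\qquad\eta_d=\frac{\pi_d-\hat\pi_d}{\pi_d(1-\hat\pi_d)}=1-\exp(\mathrm{logit}\,\hat\pi_d-\mathrm{logit}\,\pi_d).$$

Our results depend on two remainders:

$$\mathcal R_{\rm CATE}=\mathcal R(X^\top\beta,X^\top\Theta_j),\qquad\mathcal R_{\rm nui}=\sum_{d\in\{1,0\}}\mathcal R(\Delta_d,\eta_d).$$

### 3.2 Calibrated Thresholding

Let $W=W(D,X)\ge0$ and $\Gamma=\mathbb E[WXX^\top]$. The routine $\mathrm{CT}(W,\hat r)$ approximately solves $\Gamma c=\hat r$ using a sample of size $m$. For a tuning constant $\kappa\ge2$, set

$$\rho=1-\kappa^{-2},\qquad K=\lceil\log\lambda/\log\rho\rceil,\qquad\bar\lambda=20\kappa^5\lambda.$$

Each evaluation of $G_k(v)$ computes the MoM of $WXX^\top v$ on a *fresh* batch of $\lfloor\rho^km/(3\kappa^2)\rfloor$ observations. Each level $k$ is used at most three times, so $m$ observations suffice.

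**First pass.** Set $v_{K+1}=0$. For $k=K,\dots,0$, let

$$v_k=\mathcal S\big(v_{k+1}+\kappa^{-1}\{\hat r-G_k(v_{k+1})\},\ 2\bar\lambda\rho^{-k/2}\big).$$

**Second pass.** Set $z_0=\hat r-G_0(v_0)$. For $k=0,\dots,K$, let

$$y_k=\mathcal S(z_k,2\bar\lambda\rho^{k/2}),\qquad z_{k+1}=y_k-\kappa^{-1}G_k(y_k).$$

The output is $\hat c=v_0+\kappa^{-1}\sum_{k=0}^Ky_k$.

The first pass produces a Lasso-type fit. The second corrects the large coordinates of its population residual and permanently sets aside the small ones. The corrections shrink faster than the batch noise grows, so the parts set aside total $O(\lambda)$ in $\ell_\infty$.

### 3.3 Calibration of the Nuisance Parameters

Fix a treatment $d$ and a function $h(X)\ge1$, and let

$$W=h\,\mathbb 1[D=d]\,(1-\hat\pi_d)/\hat\pi_d.$$

The moments of both pilot errors are expectations of observable quantities:

$$\mathbb E[WX\Delta_d]=\mathbb E[WX(Y-\hat\mu_d)],\qquad\mathbb E[WX\eta_d]=\mathbb E\big[hX(\mathbb 1[D=d]/\hat\pi_d-1)\big].\tag{3}$$

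Estimate the right-hand sides by MoM on $\mathcal T_2$. Apply CT with weight $W$ on $\mathcal T_3$ to each estimate, obtaining $\hat c^\mu$ and $\hat c^\pi$. With $\tilde\mu=\hat\mu_d+X^\top\hat c^\mu$, define

$$\psi_{d,h}=h\tilde\mu+\big\{h\,\mathbb 1[D=d]/\hat\pi_d-WX^\top\hat c^\pi\big\}(Y-\tilde\mu).$$

For a function $g(X)$ of either sign, put $h_\pm=1+\max\{\pm g,0\}$, so that $g=h_+-h_-$. Then define

$$\psi_g=\sum_d(2d-1)(\psi_{d,h_+}-\psi_{d,h_-}).$$

Without the corrections, $\psi_g$ is $g$ times the doubly robust pseudo-outcome of Bang and Robins (2005). Splitting $g$ keeps each matrix $\Gamma$ positive definite.

### 3.4 Summary: the CTDL Estimator

**Algorithm 1 (CTDL).**

1. On $\mathcal T_1$, compute $\hat u=\mathrm{CT}(\omega,\mathbf e_j)$. Put $\hat g=\omega\,\hat u^\top X$.
2. On $\mathcal T_2$ and $\mathcal T_3$, construct $\psi_g$ for $g\in\{\omega X_1,\dots,\omega X_p,\hat g\}$, where $X_l$ is the $l$-th covariate.
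3. On $\mathcal T_4$, compute the MoM $\hat r$ of $(\psi_{\omega X_l})_{l\le p}$. On $\mathcal T_5$, compute $\hat\beta=\mathrm{CT}(\omega,\hat r)$.
4. On the evaluation sample, let $\hat b_j$ and $\hat\sigma^2$ be the empirical mean and variance (with divisor $n$) of
$$\phi(O)=\hat\beta_j+\psi_{\hat g}(O)-\hat g(X)X^\top\hat\beta.$$

The confidence interval is $\hat b_j\pm\Phi^{-1}(1-\alpha/2)\,\hat\sigma/\sqrt n$. Steps 1–3 each use their own sufficiently large $\kappa$, depending only on $(L,\varphi)$. No sparsity level is an input.

## 4 Theoretical Properties

### 4.1 Error Bounds for Calibrated Thresholding

In this subsection, $C$ may also depend on $\kappa$.

**Lemma 4.1.** Suppose that the spectrum of $\Gamma$ lies in $[1/\kappa,\kappa]$, and that $\mathbb E[W^2X_l^2(v^\top X)^2]\le\kappa^2\|v\|_2^2$ for all $l$ and $v$. Let $c$ and $\hat r$ be fixed, with $\|c\|_2\le\kappa$ and $\|\hat r-\Gamma c\|_\infty\le\kappa\lambda$. Let $\lambda\le1/(8\kappa^2)$. With probability at least $1-C(pm)^{-4}$, the output $\hat c=\mathrm{CT}(W,\hat r)$ satisfies

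$$\|\Gamma(\hat c-c)\|_\infty\le C\lambda\tag{4}$$

and, for every $t\in\mathbb R^p$,

$$\|\hat c-t\|_2^2+\lambda\|\hat c-t\|_1\le C\{\|c-t\|_2^2+s(t)\lambda^2\}.\tag{5}$$

The proof is in Appendix A. Inequality (5) is an oracle inequality of the usual kind. Inequality (4) involves the population matrix and holds even if $\hat c$ is inconsistent. Together they control a product of errors.

**Lemma 4.2.** Suppose that the spectrum of $\Gamma$ lies in $[1/\kappa,\kappa]$, and that $\mathbb E[Wq^2]\le C\|q\|_*^2$ for all $q$. For $i=1,2$, let $c_i=\Gamma^{-1}\mathbb E[WXq_i]$, and let $\hat c_i$ satisfy (4) and (5) with $c=c_i$. Then

$$\big|\mathbb E[W(q_1-X^\top\hat c_1)(q_2-X^\top\hat c_2)]\big|\le C\,\mathcal R(q_1,q_2).$$

The proof is in Appendix B.

### 4.2 Asymptotic Normality

Let $\mathbb E_*$ and $\mathrm{Var}_*$ be conditional on the training samples. The next lemma is also proved in Appendix B.

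**Lemma 4.3.** Suppose that Assumptions 2.1–2.3 hold. There is $c_0=c_0(L,\varphi)>0$ such that, if $\mathcal R_{\rm nui}\le\lambda\le c_0$, then with probability at least $1-C/m$,

$$|\mathbb E_*\phi-\beta_j|\le C(\mathcal R_{\rm CATE}+\mathcal R_{\rm nui}),\qquad\mathbb E_*|\phi|^3\le C,\qquad\mathrm{Var}_*\,\phi\ge1/C.$$

**Theorem 4.4 (Asymptotic normality of the CTDL estimator).** Suppose that Assumptions 2.1–2.3 hold, $m\le n$, and $\lambda\le c_0$. For every $j\le p$,

$$\sup_{x\in\mathbb R}\left|\mathbb P\left(\frac{\sqrt n(\hat b_j-\beta_j)}{\hat\sigma}\le x\right)-\Phi(x)\right|\le C\left\{\frac1{\sqrt n}+\frac1m+\sqrt n\,(\mathcal R_{\rm CATE}+\mathcal R_{\rm nui})\right\}.$$

The right-hand side also bounds $\mathbb P(\hat\sigma\notin[1/C,C])$.

*Proof.* If $\mathcal R_{\rm nui}>\lambda$, the right-hand side exceeds one. Otherwise, condition on training samples in the event of Lemma 4.3. The variables $\xi_i=\phi(O_i)-\mathbb E_*\phi$ are i.i.d. and centered. They have a bounded third moment and variance $\sigma^2\in[1/C,C]$.

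Bentkus and Götze (1996) show that the Student statistic $\sqrt n\,\bar\xi/\hat\sigma$ is within Kolmogorov distance $C\,\mathbb E_*|\xi_1|^3/(\sigma^3\sqrt n)$ of $\Phi$. The inequality of von Bahr and Esseen (1965) gives

$$\mathbb E_*\Big|\frac1n\sum_i(\xi_i^2-\sigma^2)\Big|^{3/2}\le2n^{-1/2}\,\mathbb E_*|\xi_1^2-\sigma^2|^{3/2}.$$

Together with $\mathbb E_*\bar\xi^2=\sigma^2/n$, Markov's inequality yields $\hat\sigma/\sigma\in[1/2,2]$ with probability at least $1-Cn^{-1/2}$. On this event, our statistic differs from the Student statistic by at most $C\sqrt n(\mathcal R_{\rm CATE}+\mathcal R_{\rm nui})$. Since $\Phi$ is Lipschitz, the claim follows. ∎

### 4.3 On the Convergence Rate Condition

We first show that no product rate is needed. Let $s_\beta=s(\beta)$ and $s_\Theta=s(\Theta_j)$. If $\mu_d=X^\top\theta_d$ for both $d$, let $s_\mu=\max_ds(\theta_d)$. If $\mathrm{logit}\,\pi_1=X^\top\gamma$, let $s_\pi=s(\gamma)$. When the corresponding model fails, set $s_\mu$ or $s_\pi$ to infinity.

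**Corollary 4.5 (Minimal sparsity).** Suppose that Assumptions 2.1 and 2.2 hold, $1/L\le\omega\le L$, $m\asymp n$, and $\log p=o(n)$. Take $\hat\mu_d=0$, and fit the logistic pilot of Appendix C on a sixth sample of size $m$. If

$$\min\{s_\beta,s_\Theta\}+\min\{s_\mu,s_\pi\}=o\big(\sqrt n/\log(pn)\big),$$

then $\sqrt n(\hat b_j-\beta_j)/\hat\sigma\to\mathcal N(0,1)$ in distribution, and $\hat\sigma=O_P(1)$.

One estimator covers all four cases. In particular, it covers dense outcome regressions with a sparse difference, a sparse logistic propensity score, and a dense precision matrix, with $p\gg n$. In an experiment with a known propensity score, one can take $\eta_d=0$, so only the first minimum matters.

For black-box pilots, taking $s=0$ in (2) gives

$$\mathcal R_{\rm nui}\le C\max_d\|\hat\mu_d-\mu_d\|_*\,\|\hat\pi_1-\pi_1\|_*.$$

So the product rate remains sufficient, with no sparsity of $\Theta$.

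Kato (2024) states this rate in unweighted $L^2$ norms. For bounded $q$ and sub-Gaussian $X$, truncating $v^\top X$ gives $\|q\|_*^2\le C\|q\|_{L^2}^2\sqrt{\log(2+1/\|q\|_{L^2})}$. Our product condition can therefore be stronger by a factor $\sqrt{\log n}$. The ordinary pseudo-outcome needs this factor too. If $X$ is standard Gaussian and both errors are constant multiples of $\mathbb 1[X_j>t]$, the bias in coordinate $j$ is of order $t$ times the $L^2$ product.

Calibration also preserves the variance of the weighted TDL. Define

$$\omega^\circ=\Big\{\sum_d\mathrm{Var}(Y(d)\mid X)/\pi_d\Big\}^{-1},\qquad\Theta^\circ=\big(\mathbb E[\omega^\circ XX^\top]\big)^{-1}.$$

Let $Q$ be the doubly robust pseudo-outcome built from the true nuisance parameters.

**Corollary 4.6 (Variance).** In the setting of Theorem 4.4, suppose that $f_0$ is linear, $1/L\le\omega^\circ\le L$, $m\asymp n$, and $\sqrt n(\mathcal R_{\rm CATE}+\mathcal R_{\rm nui})\to0$. Suppose also that $\Delta_d$, $\eta_d$, and $\omega-\omega^\circ$ tend to zero in $L^2$, and that $\lambda^2\{s(\beta)+s(\Theta_j^\circ)\}\to0$. Then

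$$\sqrt n(\hat b_j-\beta_j)=\frac1{\sqrt n}\sum_{i=1}^n\phi^\circ(O_i)+o_P(1),\qquad\phi^\circ=\omega^\circ\,(\Theta_j^{\circ\top}X)(Q-X^\top\beta),$$

and $\mathrm{Var}\,\phi^\circ=\Theta^\circ_{jj}$.

The function $\phi^\circ$ does not depend on the training data. Cross-fitting over a fixed number of equal folds therefore gives asymptotic variance $\Theta_{jj}^\circ/N$, where $N$ is the total sample size. Both corollaries are proved in Appendix C.

### 4.4 Lower Bounds

Each of the two remainders has a sparsity term and a product term. The next theorem shows that none of the four can be removed.

**Theorem 4.7.** Let $L\ge3$, $\varphi\le1/4$, $\omega=1$, and $\alpha<1/2$. Consider an interval for $\beta_1$ based on $N\to\infty$ observations. Suppose that it has asymptotic coverage at least $1-\alpha$, uniformly over the laws that satisfy Assumptions 2.1 and 2.2 and one fixed restriction below. Then, under some such law, its length is at least $\ell$ with probability at least $1-2\alpha-o(1)$.

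1. $\pi_1=1/2$, $f_0$ is linear, and $\|\beta\|_0,\|\Theta_1\|_0\le s$. Here $\ell=c\,s\log p/N$.
2. $\Sigma=I$, $f_0$ is constant, and $\mu_1,\mu_0,\mathrm{logit}\,\pi_1$ are linear with at most $s$ nonzero coefficients. Here $\ell=c\,s\log p/N$.
3. $\pi_1=1/2$, and after deleting their first coordinates, $\Theta_1$ and $\beta$ have Euclidean norms at most $a_1$ and $2a_2$. Here $\ell=a_1a_2$.
4. $\Sigma=I$, $f_0$ is constant, $\|\pi_1-1/2\|_\infty\le a_1$, and $\|\mu_d\|_\infty\le2a_2$. Here $\ell=a_1a_2$.

In cases 1 and 2, we require $p\to\infty$ and $2\le s\le\min\{\sqrt{N/\log p},\,p^{1/2-\epsilon}\}$ for a fixed $\epsilon>0$, and $c>0$ depends only on $\epsilon$. In cases 3 and 4, we require $a_1,a_2\in[0,1/4]$ and $p/N^2\to\infty$.

The proof is in Appendix D. Suppose that $\log p=o(N)$ and $p\ge N^{1+\epsilon'}$ for some fixed $\epsilon'>0$. Cases 1 and 2 then show that intervals of length $O_P(N^{-1/2})$ are impossible if either minimum in (1) may exceed $\sqrt N/\log p$ by a diverging factor.

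## 5 Related Work

Besides Kato (2024), the closest results for high-dimensional targets are those of Semenova et al. (2023) on heterogeneous effects and Chakrabortty et al. (2019) on missing outcomes. They require a sparse or approximately sparse target and inverse Gram matrix, together with convergence rates for the nuisance estimators.

For a correctly specified linear regression, Javanmard and Montanari (2014) dispense with a sparse precision matrix. Under Gaussian designs, Javanmard and Montanari (2018) and Bellec and Zhang (2022) obtain conditions involving the smaller of two sparsities, and Bradic, Fan, and Zhu (2022) allow dense coefficients. Bühlmann and van de Geer (2015) treat projections under misspecification, with both vectors sparse. Bradic et al. (2019) study minimal approximate sparsity for linear functionals of a regression. When both vectors are dense, Lu (2026) shows that the parametric rate fails already for $p/n\to\gamma>1$.

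For the average treatment effect, Athey et al. (2018) need only sparse outcome regressions, and Wang and Shah (2024) need only a sparse propensity score. Liu, Wang, and Wang (2023) adapt to either, and also treat a partially linear coefficient. In these results, the sparse object is a correctly specified conditional mean. The weight $W$ in Section 3.3 comes from calibrated estimation (Tan, 2020).

Remainders combining a stochastic term with approximation errors, as in (2), appear for scalar targets in Gu et al. (2026) and Gu (2026). Theorem 4.7 adapts the sparse mixtures of Cai and Guo (2017) and the product constructions of Balakrishnan et al. (2023) and Jin and Syrgkanis (2024).

The individual thresholds are thus familiar. To our knowledge, attaining them together for a high-dimensional CATE is new. So is attaining the first one when neither vector describes a conditional mean and one of them is arbitrary.

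Our algorithm borrows several ideas. Its first pass is iterative soft thresholding (Daubechies et al., 2004) with growing batches, as in multistage sparse optimization (Agarwal et al., 2012). Its second pass is related to the golfing scheme (Gross, 2011), multiaccuracy boosting (Hébert-Johnson et al., 2018), and online debiasing (Deshpande et al., 2023). The MoM goes back to Nemirovsky and Yudin (1983).

## 6 Conclusion

Root-$n$ inference on a CATE coefficient needs only one sparse member from each of two pairs, at the threshold $\sqrt n/\log p$. It needs no linear model for the CATE and no light tails. The tuning constants in our proofs are conservative and require bounds on $L$ and $\varphi$, so a data-driven choice remains to be developed. We make no efficiency claim when a component cannot be estimated consistently.

## Appendix A: Proof of Lemma 4.1

### A.1 Concentration and Thresholding Inequalities

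Consider $M\ge B$ i.i.d. variables with second moment at most $\sigma^2$. Each MoM block contains at least $M/(2B)$ terms. By Chebyshev's inequality, its mean has error greater than $3\sigma\sqrt{B/M}$ with probability at most $1/4$. Hoeffding's inequality then gives

$$\mathbb P\big(|\mathrm{MoM}-\text{mean}|>3\sigma\sqrt{B/M}\big)\le e^{-B/8}\le(pm)^{-5}.\tag{6}$$

We have $\rho\ge3/4$ and $\rho\lambda<\rho^K\le\lambda\le1/(8\kappa^2)$. Hence a batch of level $k$ has at least $\rho^km/(6\kappa^2)\ge B$ observations.

Each argument of $G_k$ is determined before its batch is used. Apply (6) conditionally to all $p$ coordinates of the $2K+3\le C\log m$ evaluations. With probability at least $1-C(pm)^{-4}$, every evaluation satisfies

$$\|G_k(v)-\Gamma v\|_\infty\le8\kappa^2\lambda\rho^{-k/2}\|v\|_2.\tag{7}$$

We work on this event. Put $T=I-\Gamma/\kappa$, so that $\|T\|_{\rm op}\le\rho$.

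For scalars $t,e,\xi$ with $|\xi|\le\tau$, we claim that

$$|\mathcal S(t+e+\xi,2\tau)-t|\le|e|+\min\{|t|,3\tau\},\tag{8}$$

$$|\mathcal S(t+e+\xi,2\tau)-t|\le e^2/\tau+8\min\{|t|,\tau\}.\tag{9}$$

For (8), note that $\mathcal S$ is 1-Lipschitz, and $\mathcal S(t+\xi,2\tau)$ lies between $0$ and $t$ and within $3\tau$ of $t$. If $|t|>\tau/2$, then (9) follows from (8) and $|e|\le e^2/\tau+\tau/4$. If $|t|\le\tau/2$, it follows from $|\mathcal S(t+e+\xi,2\tau)|\le(|e|-\tau/2)_+\le e^2/\tau$.

### A.2 The First Pass

Let $\tau_k=\bar\lambda\rho^{-k/2}$. The update can be written as

$$v_k=\mathcal S\big(c+T(v_{k+1}-c)+\xi_k,\,2\tau_k\big),\qquad\xi_k=\kappa^{-1}\{\hat r-\Gamma c+\Gamma v_{k+1}-G_k(v_{k+1})\}.$$

Suppose that $\|v_{k+1}-c\|_2\le\kappa^3$, which is true for $k=K$. Then $\|v_{k+1}\|_2\le2\kappa^3$, and (7) gives $\|\xi_k\|_\infty\le17\kappa^4\lambda\rho^{-k/2}\le\tau_k$. By (8), with the minimum taken coordinatewise,

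$$\|v_k-c\|_2\le\rho\|v_{k+1}-c\|_2+\big\|\min\{|c|,3\tau_k\}\big\|_2.\tag{10}$$

The right-hand side is at most $\rho\kappa^3+\kappa=\kappa^3$. By induction, these bounds hold for all $k$.

Define $\mathcal E(c)=\|\min\{|c|,\lambda\}\|_2$. The last term of (10) is at most $C\rho^{-k/2}\mathcal E(c)$. Since $\|c\|_\infty\le\kappa$, we also have $\lambda\|c\|_2\le\kappa\mathcal E(c)$. Iterating (10) gives

$$\max_{k=0,1}\|v_k-c\|_2\le\rho^K\|c\|_2+C\mathcal E(c)\sum_{k\ge0}\rho^{k/2}\le C\mathcal E(c).$$

Fix $t$ and let $E_t=\|c-t\|_2+\lambda\sqrt{s(t)}$. The map $\mathcal E$ is 1-Lipschitz and $\mathcal E(t)^2\le\lambda^2s(t)$, so $\mathcal E(c)\le E_t$.

Apply (9) to $v_0$ with $e=c-t+T(v_1-c)$, which has $\|e\|_2\le CE_t$. Summing over coordinates and using the previous display, we obtain

$$\|v_0-c\|_2^2+\|v_0-t\|_2^2+\lambda\|v_0-t\|_1\le CE_t^2.\tag{11}$$

### A.3 The Second Pass

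Let $\sigma_k=\bar\lambda\rho^{k/2}$, $w_0=\Gamma(c-v_0)$, and $w_{k+1}=Ty_k$. Then $\|w_0\|_2\le\min\{\kappa^4,CE_t\}$. We show by induction that

$$\|z_k-w_k\|_\infty\le\sigma_k,\qquad\|w_k\|_2\le\rho^k\|w_0\|_2.\tag{12}$$

For $k=0$, (7) gives $\|z_0-w_0\|_\infty\le17\kappa^5\lambda\le\sigma_0$.

If (12) holds at $k$, then $|y_k|\le(|w_k|-\sigma_k)_+$ coordinatewise. Therefore

$$\|y_k\|_2\le\|w_k\|_2,\qquad\|y_k\|_1\le\|w_k\|_2^2/\sigma_k,\qquad\|w_k-y_k\|_\infty\le3\sigma_k.\tag{13}$$

It follows that $\|w_{k+1}\|_2\le\rho^{k+1}\|w_0\|_2$. By (7),

$$\|z_{k+1}-w_{k+1}\|_\infty\le8\kappa\lambda\rho^{-k/2}\rho^k\kappa^4\le\sigma_{k+1}.$$

This completes the induction.

Since $\Gamma y_k/\kappa=y_k-w_{k+1}$, we have

$$\Gamma(c-\hat c)=\sum_{k=0}^K(w_k-y_k)+w_{K+1}.$$

Its $\ell_\infty$ norm is at most $3\sum_k\sigma_k+\rho^{K+1}\kappa^4\le C\lambda$. This proves (4).

Finally, (12) and (13) give

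$$\|\hat c-v_0\|_2\le C\|w_0\|_2,\qquad\lambda\|\hat c-v_0\|_1\le C\|w_0\|_2^2\sum_{k\ge0}\rho^{3k/2}.$$

Combining these bounds with (11) proves (5). ∎

## Appendix B: Proofs of Lemmas 4.2 and 4.3

### B.1 Proof of Lemma 4.2

Write $\|q\|_W^2=\mathbb E[Wq^2]$. Fix $s$ and vectors $t_i$ with $s(t_i)\le s$. Put $\varrho_i=\|q_i-X^\top t_i\|_*$. By symmetry, assume that $\varrho_1\le\varrho_2$.

The function $X^\top(c_i-t_i)$ is the $\|\cdot\|_W$-projection of $q_i-X^\top t_i$ onto the linear functions. Hence $\|c_i-t_i\|_2\le C\varrho_i$. By (5),

$$\lambda\|\hat c_1-t_1\|_1\le C(\varrho_1^2+s\lambda^2),\qquad\|q_2-X^\top\hat c_2\|_W\le C(\varrho_2+\lambda\sqrt s).$$

Split $q_1-X^\top\hat c_1$ as $(q_1-X^\top t_1)+X^\top(t_1-\hat c_1)$. By Cauchy–Schwarz, the first part contributes at most $C\varrho_1(\varrho_2+\lambda\sqrt s)$ in absolute value. By (4), the second contributes

$$|(t_1-\hat c_1)^\top\Gamma(c_2-\hat c_2)|\le C\lambda\|t_1-\hat c_1\|_1\le C(\varrho_1^2+s\lambda^2).$$

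Since $\varrho_1^2\le\varrho_1\varrho_2$, the total is at most $C(\varrho_1\varrho_2+s\lambda^2)$. Take the infimum over $t_1$, $t_2$, and $s$. ∎

### B.2 Proof of Lemma 4.3

We follow Algorithm 1, conditioning at each stage on the samples already used. There are $O(p)$ calls of Lemma 4.1 and $O(p^2)$ further uses of (6). Their total failure probability is at most $C/m$. We choose each $\kappa$ after the constants of the earlier steps, and choose $c_0$ last.

**Step 1: the direction.** Assumptions 2.1 and 2.3 give the conditions of Lemma 4.1 for $W=\omega$, $c=\Theta_j$, and $\hat r=\mathbf e_j$. Thus $\|\Sigma\hat u-\mathbf e_j\|_\infty\le C\lambda$. Taking $t=0$ in (5) gives $\|\hat u\|_2\le C$.

**Step 2: the nuisance parameters.** Each $h$ used by the algorithm satisfies $1\le h\le C(1+|v^\top X|)$ for a unit vector $v$. The corresponding weight satisfies $W\le Ch$ and $\mathbb E[W\mid X]\ge\varphi^2/2$.

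By Hölder's inequality, the spectral and moment conditions of Lemmas 4.1 and 4.2 hold. The coordinates of the observable vectors in (3) have bounded second moments, so their MoM errors are at most $C\lambda$.

For $q\in\{\Delta_d,\eta_d\}$, Cauchy–Schwarz gives

$$\|\Gamma^{-1}\mathbb E[WXq]\|_2\le C\|q\|_{L^2}\le C.$$

Lemma 4.1 therefore applies to both corrections. Taking $t=0$ in (5),

$$\|\hat c^\mu\|_2\le C\|\Delta_d\|_{L^2},\qquad\|\hat c^\pi\|_2\le C\|\eta_d\|_{L^2}.\tag{14}$$

Each term of $\psi_{d,h}$ is a bounded factor times at most three variables bounded in $L^9$. Hence $\mathbb E_*|\psi_g|^3\le C$.

The definition of $\eta_d$ gives

$$\mathbb E\big[h(\mathbb 1[D=d]/\hat\pi_d-1)\mid X\big]=\mathbb E[W\mid X]\,\eta_d.\tag{15}$$

Unconfoundedness and (15) yield the exact identity

$$\mathbb E_*\psi_{d,h}-\mathbb E_*[h\mu_d]=\mathbb E_*\big[W(\eta_d-X^\top\hat c^\pi)(\Delta_d-X^\top\hat c^\mu)\big].$$

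By Lemma 4.2, every $g$ in the algorithm satisfies

$$|\mathbb E_*\psi_g-\mathbb E_*[gf_0]|\le C\mathcal R_{\rm nui}.\tag{16}$$

**Step 3: the coefficient vector.** By (6), (16), and $\mathcal R_{\rm nui}\le\lambda$, we have $\|\hat r-\Sigma\beta\|_\infty\le C\lambda$. Also $\|\beta\|_2\le C$. Lemma 4.1 applies to $\hat\beta$. In particular, $\|\hat\beta\|_2\le C$, so $\mathbb E_*|\phi|^3\le C$.

**Step 4: the bias.** We have $\mathbb E_*[\hat gf_0]=\hat u^\top\Sigma\beta$ and $\beta_j-\hat\beta_j=\Theta_j^\top\Sigma(\beta-\hat\beta)$. Thus (16) gives

$$\mathbb E_*\phi-\beta_j=(\hat u-\Theta_j)^\top\Sigma(\beta-\hat\beta)+O(\mathcal R_{\rm nui}).$$

Lemma 4.2 with $W=\omega$ bounds the first term by $C\mathcal R_{\rm CATE}$.

**Step 5: the variance.** On $\{D=1\}$, the score $\phi$ is affine in $Y$. Call its slope $H(X)$. For $h=h_\pm$ associated with $\hat g$, equations (15) and (4) give

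$$\mathbb E_*\big[\{hD/\hat\pi_1-WX^\top\hat c^\pi\}X_j\big]=\mathbb E_*[hX_j]+\mathbb E_*[WX_j(\eta_1-X^\top\hat c^\pi)]=\mathbb E_*[hX_j]+O(\lambda).$$

Subtracting the two versions,

$$\mathbb E_*[DHX_j]=(\Sigma\hat u)_j+O(\lambda)=1+O(\lambda)\ge1/2.$$

By Cauchy–Schwarz, $\mathbb E_*[DH^2]\ge1/(4L^2)$. Therefore

$$\mathrm{Var}_*\,\phi\ge\mathbb E_*[DH^2\,\mathrm{Var}(Y(1)\mid X)]\ge1/(4L^3).\qquad∎$$

## Appendix C: Proofs of Corollaries 4.5 and 4.6

### C.1 The Logistic Pilot

Let $\Lambda$ be the logistic function. Let $\tilde\Lambda$ agree with $\Lambda$ where $\Lambda\in[\varphi,1-\varphi]$, and continue along the tangent lines outside this interval. Then $\varphi(1-\varphi)\le\tilde\Lambda'\le1/4$.

Run the first pass of CT, replacing $\hat r-G_k(v)$ by the MoM of $X\{D-\tilde\Lambda(X^\top v)\}$ on the same batch. Call the result $\hat\gamma$. The pilot $\hat\pi_1$ is $\Lambda(X^\top\hat\gamma)$ truncated to $[\varphi/2,1-\varphi/2]$.

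### C.2 Proof of Corollary 4.5

The pilots always satisfy Assumption 2.3. By (2), $\mathcal R_{\rm CATE}\le\lambda^2\min\{s_\beta,s_\Theta\}$. If $s_\mu<\infty$, then $\Delta_d=X^\top\theta_d$, so $\mathcal R_{\rm nui}\le2s_\mu\lambda^2$ whatever the value of $\hat\pi_1$.

Suppose that $s_\pi<\infty$. Overlap gives $\pi_1=\tilde\Lambda(X^\top\gamma)$ and $\|\gamma\|_2\le C$. Moreover,

$$\mathbb E[X\{D-\tilde\Lambda(X^\top v)\}]=\Gamma_v(\gamma-v),\qquad\Gamma_v=\mathbb E\Big[XX^\top\int_0^1\tilde\Lambda'\big(X^\top(v+a(\gamma-v))\big)\,da\Big].$$

For large $\kappa$, every $\Gamma_v$ has spectrum in $[1/\kappa,\kappa]$. The coordinates of $X\{D-\tilde\Lambda(X^\top v)\}$ also have second moments at most $\kappa^2(1+\|v\|_2)^2$.

The argument of Appendix A.2 now applies with $c=\gamma$ and with $T=I-\Gamma_{v_{k+1}}/\kappa$ at step $k$. Indeed, the noise is at most $8\kappa(1+2\kappa^3)\lambda\rho^{-k/2}\le\tau_k$. Taking $t=\gamma$ in (11) gives, with probability at least $1-C/m$,

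$$\|\hat\gamma-\gamma\|_2^2+\lambda\|\hat\gamma-\gamma\|_1\le Cs_\pi\lambda^2.$$

In particular, $s(\gamma-\hat\gamma)\le Cs_\pi$.

Let $z=X^\top(\gamma-\hat\gamma)$. When $|z|$ is below a constant depending on $\varphi$, no truncation occurs and $\eta_d=1-e^{-(2d-1)z}$. Since $\eta_d$ is bounded everywhere, $|\eta_d-(2d-1)z|\le Cz^2$ almost surely. Therefore

$$\delta_{Cs_\pi}(\eta_d)\le C\|z^2\|_*\le Cs_\pi\lambda^2.$$

Since $\|\Delta_d\|_*\le C$, we obtain $\mathcal R_{\rm nui}\le Cs_\pi\lambda^2$. Theorem 4.4 completes the proof. ∎

### C.3 Proof of Corollary 4.6

Work on the event of Lemma 4.3. By Cauchy–Schwarz,

$$\|\Sigma-\mathbb E[\omega^\circ XX^\top]\|_{\rm op}\le C\|\omega-\omega^\circ\|_{L^2}\to0.$$

Hence $\|\Theta_j-\Theta_j^\circ\|_2\to0$. Applying (5) with $t=\Theta_j^\circ$ and with $t=\beta$ gives $\|\hat u-\Theta_j^\circ\|_2+\|\hat\beta-\beta\|_2\to0$. By (14), the corrections used in $\psi_{\hat g}$ also tend to zero.

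Consequently, $\phi-\beta_j-\phi^\circ$ tends to zero in conditional probability. It is bounded in $L^3$, so it tends to zero in $L^2$. By Chebyshev's inequality, its centered sample mean is $o_P(n^{-1/2})$. Its expectation is $o(n^{-1/2})$ by Lemma 4.3 and $\mathbb E\phi^\circ=0$. This proves the expansion.

Finally, $\mathbb E[Q\mid X]=X^\top\beta$ and $\mathrm{Var}(Q\mid X)=1/\omega^\circ$, which give $\mathrm{Var}\,\phi^\circ=\Theta_{jj}^\circ$. ∎

## Appendix D: Proof of Theorem 4.7

We construct laws of $(Z,U,V)$, where $Z\in\mathbb R^{p-1}$ and $U,V\in\{-1,1\}$. Under the null law, $U$ and $V$ are independent fair signs, independent of $Z$. We turn these laws into causal models in two ways.

- **Embedding I (cases 1 and 3).** Let $X=(U,Z)$, let $D$ be an independent fair coin, and let $Y(d)=(2d-1)V$.
- **Embedding II (cases 2 and 4).** Let $X=(1,Z)$ and $D=(1+U)/2$. Given $Z$, draw $Y(d)$ independently of $D$ from the law of $V$ given $(Z,U=2d-1)$.

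The null has $\beta_1=0$ and satisfies the relevant restriction. Below, $Z$ is Rademacher or Gaussian, $|\mathbb E[U\mid Z]|\le1/4$, and $|\mathbb E[V\mid Z,U]|\le5/16$. These bounds imply Assumptions 2.1 and 2.2.

In each case, we give a mixture of alternatives with a common value of $\beta_1$ satisfying $|\beta_1|\ge\ell$. We then show that the $\chi^2$ divergence of its $N$-sample law from the null tends to zero. Under the null, the interval must then contain both zero and this value with probability at least $1-2\alpha-o(1)$.

We use the identity $1+\chi^2=\mathbb E(\mathbb E_0\mathcal L\mathcal L')^N$. Here $\mathcal L$ and $\mathcal L'$ are the one-observation likelihood ratios of two independent draws from the mixture.

### D.1 Cases 1 and 2

Let $Z$ be uniform on $\{-1,1\}^{p-1}$. Put $k=s-1$ and $\nu=c_1\sqrt{\log p/N}$, where $c_1\le1/4$ and $3c_1^2<2\epsilon$. Draw a uniform subset $J$ of size $k$, and let $A=\nu\sum_{l\in J}Z_l$. Then $|A|\le1/4$.

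Take $F(a)=a$ in case 1 and $F(a)=\tanh a$ in case 2. Set $\vartheta=\mathbb E[AF(A)]\in[k\nu^2/2,k\nu^2]$. Define the alternative by

$$\mathbb E[U\mid Z]=F(A),\qquad\mathbb E[V\mid Z,U]=A-\vartheta U.$$

In case 1, $f_0=2(A-\vartheta U)$, and $\Theta_1$ is proportional to $(1,-\nu\mathbf 1_J)$. In case 2, $\mathrm{logit}\,\pi_1=2A$ and $\mu_d=A-\vartheta(2d-1)$. In both cases the restriction holds and $\beta_1=-2\vartheta$, so $|\beta_1|\ge c_1^2s\log p/(2N)$.

The likelihood ratio is

$$\mathcal L=1+UF(A)+V\{A-\vartheta F(A)\}+UV\{AF(A)-\vartheta\}.$$

Each of the three coefficient functions $f$ satisfies $\mathbb Ef(A)=0$ and is 1-Lipschitz on $[-1/4,1/4]$.

For two subsets $J$ and $J'$, condition on the shared sum $A_0=\nu\sum_{l\in J\cap J'}Z_l$. The remaining sums are independent and identically distributed. Therefore

$$\mathbb E[f(A)f(A')]=\mathrm{Var}\big(\mathbb E[f(A)\mid A_0]\big)\le\mathrm{Var}(A_0)=\nu^2|J\cap J'|.$$

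Since $U$, $V$, and $UV$ are centered and orthonormal under the null, $\mathbb E_0\mathcal L\mathcal L'\le1+3\nu^2|J\cap J'|$.

The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable (Hoeffding, 1963). Hence

$$1+\chi^2\le\mathbb E\,p^{3c_1^2|J\cap J'|}\le\exp\Big(\frac{k^2p^{3c_1^2}}{p-1}\Big)\to1.$$

### D.2 Cases 3 and 4

Let $Z$ be standard Gaussian. Draw $\gamma$ uniformly from the unit sphere, and put $F=\mathrm{sign}(\gamma^\top Z)$. Define the alternative by

$$\mathbb E[U\mid Z]=a_1F,\qquad\mathbb E[V\mid Z,U]=a_2F-a_1a_2U.$$

In case 4, the restriction is immediate and $\beta_1=-2a_1a_2$.

In case 3, put $q=\sqrt{2/\pi}$. Then $\mathbb E[UZ]=qa_1\gamma$, $\mathbb E[Uf_0]=0$, and $\mathbb E[Zf_0]=2qa_2(1-a_1^2)\gamma$. Solving the normal equations gives

$$\Theta_1=\frac{(1,-qa_1\gamma)}{1-q^2a_1^2},\qquad\beta=\frac{2qa_2(1-a_1^2)}{1-q^2a_1^2}\,(-qa_1,\gamma).$$

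Thus the restriction holds, and $|\beta_1|\ge a_1a_2$.

Since $F^2=1$, the likelihood ratio is $\mathcal L=1+a_1UF+a_2(1-a_1^2)VF$. Also, $\mathbb E[FF']=(2/\pi)\arcsin(\gamma^\top\gamma')$. Hence $\mathbb E_0\mathcal L\mathcal L'\le1+|\gamma^\top\gamma'|$.

The variable $\sqrt p\,\gamma^\top\gamma'$ is sub-Gaussian with an absolute constant. Since $N/\sqrt p\to0$,

$$1+\chi^2\le\mathbb E\exp(N|\gamma^\top\gamma'|)\to1.\qquad∎$$
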